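# SIGMOID CONTACT SMOOTHING AT REST SOLVES AN ENTROPIC LINEAR PROGRAM AND RECOVERS THE BOUNDARY TERM OF RIGID STATICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sigmoid gate on the contact impulse is known to restore the gradient contribution of a contact that switches on or off. We ask what the gate computes once nothing switches, for a body left standing on more supports than it needs. For a frictionless Moreau stepper with affine gaps on level ground, we answer this for every initial state, step size and sharpness $\kappa$. The body sinks logarithmically, and its contact loads converge to the solution of the linear program of rigid statics with an entropy penalty of weight $1/\kappa$. The pathwise derivatives of the loads converge to a nonzero limit, although every gate saturates. As the gate hardens, the expected gradient tends to the boundary term of rigid statics, a term that the hard stepper can lack altogether. A non-asymptotic bound shows that a horizon of $e^{\kappa\Delta}$ steps suffices up to polynomial factors, where $\Delta$ bounds the initial penetration and the distance a gap closes in one step. A square table shows that this exponent is sharp. We also compute the leading bias and second moment. At rest even an affine readout can have a first-order bias, given by the jump of the load entropy.

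## 1 INTRODUCTION

First-order gradients through rigid contact miss the jumps of the return (Suh et al., 2022). The missing part is an integral over the discontinuity set (Lee et al., 2018; Scheffler et al., 2026). Schwarke et al. (2024; 2025) multiply each contact impulse by a sigmoid of the penetration depth, and this model has been used to train quadrupeds and humanoids (Aditya et al., 2026). Anonymous (2026) proves that the derivative through one such gate converges in expectation to the integral over one switching surface, and expands its bias and second moment. That analysis concerns a thin layer in which the contact is about to engage. Outside the layer the gate contributes an exponentially small amount.

Standing raises a different problem. Force balance does not determine the loads on the four legs of a table or the four corners of a foot, so a simulator has to choose them (Le Lidec et al., 2024; Olsen & Kamrin, 2018). A solver with a fixed quadratic regularizer chooses the loads of least weighted norm (Beker et al., 2026). An exactly rigid table stands on its longer diagonal, so its loads jump as the leg lengths vary. We know of no analysis of which loads the gate chooses in the long run, or of whether its gradient detects these jumps after all the gates have saturated.

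The answer is that the gate settles on the loads of rigid statics regularized by entropy. A gated contact acts as a one-sided damper that stiffens exponentially with depth, so its depth records the load it has carried. Entropic linear programs are classical (Cominetti & San Martín, 1994; Cuturi, 2013; Weed, 2018). What is new is that the contact stepper solves one, and that differentiating the rollout differentiates its solution. The closest analogues we know are the logarithmic drift of gradient descent on exponential losses (Soudry et al., 2018) and the convergence of the derivatives of Sinkhorn's iteration (Pauwels & Vaiter, 2023). Our dynamics also has inertia, impacts and lift-off.

**Contributions.** *The load law.* From any initial state, the loads and their pathwise derivatives converge to those of the entropic program, with a bound on the cumulative load error (Theorem 1). *Gate consistency at rest.* The expected gradient converges to the boundary term of rigid statics, for any number of contacts and intersecting walls (Theorem 2). *Finite-$\kappa$ theory.* The bias and second moment have explicit leading constants (Proposition 2). *Examples.* We solve a table and a bar in closed form and show that the exponential settling time is necessary (Proposition 3).

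## 2 BACKGROUND

### 2.1 SETUP

A system with coordinates $q\in\mathbb R^d$ and constant mass matrix $M\succ0$ is subject to a constant force $f$. It has $n$ frictionless inelastic contacts with gaps $g(q)=b+Jq\in\mathbb R^n$. The offsets $b$ encode leg lengths and ground heights. Write $W=\operatorname{range}J$ and $\mathbf 1=(1,\dots,1)$. The loads that balance $f$ form the set
$$P=\{\mu\in\mathbb R^n:\ \mu\ge0,\ J^\top\mu=-f\}.$$

**Assumption 1 (Level support).** $J$ has rank $d$, $\mathbf 1\in W$, and $P$ contains a point $\mu^\circ$ with positive entries.

For a rigid body on level ground, $q$ consists of the height and two small tilt angles. Vertical translation gives $\mathbf 1\in W$, and the last condition places the centre of mass over the interior of the support polygon. All points of $P$ have the same total load, which we take as the unit of force. Thus $P$ is a polytope of dimension $n-d$ in the probability simplex. The contacts are *redundant* if $n>d$.

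With step size $h$, midpoint configurations $q_k$ and contact impulses $h\mu_k$, Moreau's scheme is
$$M(v_{k+1}-v_k)=h\,(f+J^\top\mu_k),\qquad q_{k+1}=q_k+hv_{k+1}.\tag{1}$$
We take $b=\theta+\xi$, with parameter $\theta$ and noise $\xi$ of density $p$, and write $p_\theta(b)=p(b-\theta)$. A readout $\ell(\mu)$ scores the loads, as a contact-force penalty does.

**Assumption 2 (Noise and readout).** $p$ is $C^1$ with compact support, and $\ell$ is $C^1$ with bounded gradient.

Products, quotients, logarithms and positive parts of vectors are taken entrywise, and $|\cdot|$ is the Euclidean norm.

### 2.2 THE BOUNDARY TERM OF RIGID STATICS

A rigid equilibrium is a pair $(q,\mu)$ with $\mu\in P$, $g(q)\ge0$ and $\mu\cdot g(q)=0$. These are the optimality conditions of $\min_{\mu\in P}b\cdot\mu$. For almost every $b$ the minimizer is a single vertex $\pi_\infty(b)$. The rigid objective is $F(\theta)=\mathbb E\,\ell(\pi_\infty(\theta+\xi))$.

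For each edge $e=[\alpha_e,\beta_e]$ of $P$, put $\nu_e=\beta_e-\alpha_e$. The *wall* $\Sigma_e\subset\nu_e^\perp$ is the set of $b$ whose set of minimizers is $e$. Crossing a wall changes the supports that carry the body.

**Proposition 1 (Static boundary term).** *Under Assumptions 1 and 2,*
$$\nabla F(\theta)=B:=\sum_e\big(\ell(\alpha_e)-\ell(\beta_e)\big)\frac{\nu_e}{|\nu_e|}\int_{\Sigma_e}p_\theta\,d\mathcal H^{n-1}.\tag{2}$$

This is an instance of the classical jump formula; compare Scheffler et al. (2026, Eq. 15). The pathwise derivative of $\ell(\pi_\infty)$ vanishes almost everywhere, so it misses all of $B$.

### 2.3 SIGMOID GATING OF SEVERAL CONTACTS

Let $G=JM^{-1}J^\top$, $D_j=G_{jj}>0$ and $c=J(v_k+hM^{-1}f)$. The activations are $a_j=\sigma(-\kappa g_j(q_k))$, with $\sigma(t)=1/(1+e^{-t})$. The fixed point of the gated Gauss–Seidel solver of Schwarke et al. (2024, Algorithm 1), without friction, satisfies
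$$0\le\lambda_j\ \perp\ c_j+D_j\lambda_j+\sum_{i\ne j}G_{ji}a_i\lambda_i\ge0,\qquad h\mu_{k,j}=a_j\lambda_j.\tag{3}$$
For one contact this multiplies the engaged impulse by the activation, as in Anonymous (2026).

**Lemma 1 (The gate is an exponential damper).** *Equations (1) and (3) have a unique solution, locally Lipschitz in $(b,q_k,v_k)$. It is characterized by (1) and*
$$h\mu_k=D^{-1}e^{-\kappa g(q_k)}\,(-Jv_{k+1})^+.\tag{4}$$

So the gate adds the diagonal term $D_je^{\kappa g_j}$ to $G$, a regularizer of the kind used in MuJoCo (Todorov, 2014). Its weights change as the body sinks.

## 3 GATE CONSISTENCY AT REST

### 3.1 THE LOADS CONVERGE TO AN ENTROPIC OPTIMUM

Define
$$\pi_\kappa(b)=\arg\min_{\mu\in P}\Big\{b\cdot\mu+\frac1\kappa H(\mu)\Big\},\qquad H(\mu)=\sum_j\mu_j\log(D_j\mu_j).\tag{5}$$
This is the unique positive point of $P$ with
$$\kappa b+\log(D\pi_\kappa)\in W.\tag{6}$$
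It is smooth in $b$, and
$$\partial_b\pi_\kappa=-\kappa S(\pi_\kappa),\qquad w^\top S(\mu)w:=\min_{w'\in W}\sum_j\mu_j(w_j-w'_j)^2.\tag{7}$$
The symmetric matrix $S(\pi_\kappa)$ has kernel $W$, and hence rank $n-d$ (Appendix A).

Choose units so that $\kappa\ge1$ and $h\le1$, and fix $R$ with $|b|,|q_0|,|v_0|\le R$. Constants $C$ depend only on $M,J,f,R$, and on $p,\ell$ where these occur. Let $\Delta_0=\max_j(-g_j(q_0))^+$ be the initial penetration. For a horizon $K\ge1$ put
$$\Delta=\max\Big\{\Delta_0,\ \max_{k<K,\,j}\big(g_j(q_k)-g_j(q_{k+1})\big)\Big\},\qquad \Omega=\kappa+\log\frac Kh,\qquad \tau=\frac{\Omega^3e^{\kappa\Delta}}{h^2}.$$
For nonnegative vectors, $\mathrm{KL}(\mu\|\pi)=\sum_j\big(\mu_j\log(\mu_j/\pi_j)-\mu_j+\pi_j\big)$.

**Theorem 1 (The load law).** *Under Assumption 1 the gated rollout has the following properties.*

*(i) For every $K\ge1$,*
$$\sum_{k<K}\mathrm{KL}\big(\mu_k\,\|\,\pi_\kappa(b)\big)\le C\tau,\qquad \Delta\le\max\big\{\Delta_0,\ Ch\sqrt{\Omega/\kappa}\big\}.\tag{8}$$

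*(ii) For fixed $\kappa$ and $h$, as $k\to\infty$,*
$$\mu_k\to\pi_\kappa,\qquad g(q_k)+\frac1\kappa\log\big(k\kappa h^2D\pi_\kappa\big)\to0,\qquad \partial_b\mu_k\to-\kappa S(\pi_\kappa).\tag{9}$$
*The limits are uniform over $|b|,|q_0|,|v_0|\le R$. The last is taken outside the null set of $b$ at which the rollout is not differentiable.*

*Proof idea.* Put $x_k=e^{-\kappa g(q_k)}/(\kappa h^2D)$. While the contacts close slowly, (4) gives $x_{k+1}-x_k\approx\mu_k$, so $x_k$ is approximately the accumulated load. Force balance then puts $x_k/k$ near $P$. Since the gaps stay in $b+W$, the vector $x_k/k$ also satisfies (6). These two conditions characterize $\pi_\kappa$. Impacts and lift-off break the approximation, so Appendix B replaces it by a one-sided bound on $x_k$ and a time-weighted energy inequality.

By (9), each activation is $1-O(1/k)$ and each gate has slope $O(1/k)$. Nevertheless the limiting Jacobian is nonzero exactly when the contacts are redundant. The limit of the loads depends on neither the initial state nor the step size.

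### 3.2 THE GATE TERM CONVERGES TO THE STATIC BOUNDARY TERM

The return of a rollout is the average $L_{\kappa,K}=K^{-1}\sum_{k<K}\ell(\mu_k)$. The offsets enter the stepper only through the activations, so all of $\nabla_\theta L_{\kappa,K}$ is gate term. By Theorem 1(ii), as $K\to\infty$ it converges, uniformly outside a null set, to the *resting gate term*
$$Z_\kappa=-\kappa\,S(\pi_\kappa)\,\nabla\ell(\pi_\kappa),\qquad \pi_\kappa=\pi_\kappa(\theta+\xi).$$

**Theorem 2 (Recovery of the static boundary term).** *Under Assumptions 1 and 2, with $\tau$ maximized over the noise support,*
$$\big|\mathbb E[\nabla_\theta L_{\kappa,K}]-B\big|\le C\Big(\frac1\kappa+\sqrt{\frac\tau K}+\frac\tau K\Big).\tag{10}$$
*In particular, the error is $O(1/\kappa)$ in each of these regimes:*

*(a) $h$ is fixed and $K\ge e^{C_h\kappa}$, for a constant $C_h$ that also depends on $h$;*

*(b) there is no initial penetration, $h=1/\kappa$ and $K=\lceil\kappa^7\rceil$.*

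The proof is in Appendix C. In regime (a) the gate recovers the gradient of exact rigid statics without any refinement of the time step. The hard stepper with the same step may have no switching surface in the noise support (Section 5).

## 4 FINITE-$\kappa$ THEORY

On each wall the gates act together as one effective gate. For an edge $e$ and $a\in[0,1]$ define
$$\Lambda_e(a)=\ell(\alpha_e+a\nu_e),\qquad \eta_e(a)=H(\alpha_e+a\nu_e).$$
Near $\Sigma_e$ the loads are close to $\alpha_e+a\nu_e$, where $\eta_e'(a)=-\kappa\,b\cdot\nu_e$. Thus $\eta_e'$ takes the place of the inverse sigmoid.

**Proposition 2 (Bias and second moment at rest).** *Under Assumptions 1 and 2, as $\kappa\to\infty$,*
$$\mathbb E[Z_\kappa]-B=\frac{C_1}\kappa+o(\kappa^{-1}),\qquad \mathbb E|Z_\kappa|^2=V_1\kappa+o(\kappa),\tag{11}$$
*where*
$$\begin{aligned}
C_1&=\sum_e\frac1{|\nu_e|}\int_0^1\Lambda_e'\,\eta_e'\,da\int_{\Sigma_e}\nabla p_\theta\,d\mathcal H^{n-1},\\
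V_1&=\sum_e|\nu_e|\int_0^1\frac{(\Lambda_e')^2}{\eta_e''}\,da\int_{\Sigma_e}p_\theta\,d\mathcal H^{n-1}.
\end{aligned}\tag{12}$$
*For every $\kappa$ and every contact geometry,*
$$\mathbb E|Z_\kappa|^2\le\kappa\,\sup|\nabla\ell|^2\int\max_j|\partial_jp|\,d\xi.\tag{13}$$

*Remark 1 (The entropy jump).* At a single impact, an affine readout has bias $O(\kappa^{-2})$ under smooth noise (Anonymous, 2026, Remark 1). At rest, an affine readout gives
$$\int_0^1\Lambda_e'\,\eta_e'\,da=\big(\ell(\beta_e)-\ell(\alpha_e)\big)\big(H(\beta_e)-H(\alpha_e)\big),$$
which need not vanish. If $C_1\ne0$, the mean of $N$ samples of $Z_\kappa$ has mean-squared error $(1+o(1))(|C_1|^2\kappa^{-2}+V_1\kappa/N)$. The balancing sharpness is then of order $N^{1/3}$, compared with $N^{1/5}$ for an affine readout at an impact.

## 5 EXAMPLES

*The wobbling table.* Let $J$ have rows $(1,1,0),(1,0,1),(1,-1,0),(1,0,-1)$, with $M=I$ and $f=(-1,0,0)$. Then $D_j=2$ and $P$ is a segment. Solving (5) gives
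$$\pi_\kappa=\tfrac12(a,\,1-a,\,a,\,1-a),\qquad a=\sigma(-\kappa\omega),\qquad \omega=\tfrac12(b_1-b_2+b_3-b_4).$$
The four saturated gates reproduce one unsaturated sigmoid, whose argument is the wobble of the table. Here $\eta'=\sigma^{-1}$, and (12) reduces to the single-gate constants of Anonymous (2026).

*A bar on three supports.* A uniform bar has rows $(1,-1),(1,0),(1,1)$, with $M=\operatorname{diag}(1,\frac13)$ and $f=(-1,0)$. Then $D=(4,1,4)$ and
$$\pi_\kappa=\big(\tfrac a2,\,1-a,\,\tfrac a2\big),\qquad a=\sigma\Big(-\kappa\big(\tfrac{b_1+b_3}2-b_2\big)-\log2\Big).$$
The entropy jump $\log2$ moves the centre of the effective gate off the rigid wall.

*Optimal transport.* Take two groups of equal masses on vertical rails. Push those of the first group down with forces $r_i>0$ and those of the second up with forces $r'_j>0$, each group totalling one. Give each pair the gap $b_{ij}+q_i-q'_j$. In the centre-of-mass frame Assumption 1 holds, and $P$ is the set of couplings of $r$ and $r'$. The loads therefore converge to the entropic transport plan with cost $b$ and regularization $1/\kappa$.

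*The settling time is sharp.* Fix $h$, a speed $\upsilon\ge0$ and $\varrho\in(0,1)$. Put $\Delta_*=h(\upsilon+h)$ and $\varepsilon=(1-\varrho)\Delta_*/4$. Drop the table with
$$q_0=(2\varepsilon,0,0),\qquad v_0=(-\upsilon,0,0),\qquad \theta=\varepsilon(1,0,-1,0).$$
Let $p$ be supported in $\{|\xi|_\infty\le\varepsilon/4\}$ with $p(0)>0$, and let $\ell$ be the load on the first leg.

**Proposition 3 (Exponentially slow settling).** *In this configuration $B\ne0$. As $\kappa\to\infty$, uniformly over $1\le K\le e^{\varrho\kappa\Delta_*}$,*
$$\Delta\to\Delta_*\qquad\text{and}\qquad \mathbb E[\nabla_\theta L_{\kappa,K}]\to0.$$
*Consequently the factor $e^{\kappa\Delta}$ in (8) and (10) cannot be replaced by $e^{\varrho'\kappa\Delta}$ for any $\varrho'<1$.*

In this configuration the hard stepper takes one free step and then stops with all four contacts engaged, for every $\xi$. Its contact problems do not depend on $b$, so it has no boundary term. The gated gradient agrees with it for exponentially many steps, and by Theorem 2 later moves to the rigid value $B$.

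## 6 LIMITATIONS

(L1) *Affine mechanics.* Constant $M,J,f$ are exact for translating systems and are a small-angle model for rotating ones. Joint springs, feedback, friction and restitution are not covered.

(L2) *Level support.* We use $\mathbf 1\in W$ so that the body can sink without changing its relative depths. The theorems do not apply when this fails.

(L3) *A converged solver.* We analyze the fixed point (3). With redundant contacts its conditioning worsens as the body sinks, and a fixed number of Gauss–Seidel sweeps may select other loads.

(L4) *Long horizons.* The polynomial factor in $\tau$ is not optimized. Short training windows can lie in the regime of Proposition 3.

(L5) *Moments at rest.* Proposition 2 concerns the limit $K\to\infty$. We do not bound the variance contributed by the landing uniformly in $\kappa$, and we do not analyze an optimizer.

## 7 CONCLUSION

For a body at rest, the sigmoid gate regularizes rigid statics by entropy at temperature $1/\kappa$. Its saturated activations retain the information about which supports should carry the load, and differentiating through them recovers the static boundary term. The hard limit and the long-time limit do not commute, and the horizon that separates them can be exponential in the sharpness times the one-step overshoot.

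## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Appendices A–E contain the proofs. The examples are analytic, and no numerical experiments were run.

## A TECHNICAL PRELIMINARIES

**Proof of Proposition 1.** We have $\nabla F=-\int\ell(\pi_\infty)\nabla p_\theta\,db$. The map $\pi_\infty$ equals the vertex $\alpha$ on the interior of a polyhedral cone. The facets of that cone are the closures of the walls of the edges $[\alpha,\beta]$, with inward normals $(\beta-\alpha)/|\beta-\alpha|$. Applying the divergence theorem on each cone and summing gives (2). □

**Proof of Lemma 1.** By (1), $(Jv_{k+1})_j=c_j+\sum_iG_{ji}a_i\lambda_i$. Since $(1-a_j)/a_j=e^{\kappa g_j}$, the slack in (3) equals $(Jv_{k+1})_j+D_je^{\kappa g_j}h\mu_{k,j}$. Complementarity is therefore equivalent to (4). Equations (1) and (4) say that $v_{k+1}$ minimizes
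$$\tfrac12(v-v_k)^\top M(v-v_k)-hf\cdot v+\tfrac12\sum_jD_j^{-1}e^{-\kappa g_j(q_k)}\big((-Jv)_j^+\big)^2.$$
This function is uniformly strongly convex, and its gradient is locally Lipschitz in $v$ and the data. Its minimizer is thus unique and locally Lipschitz. □

**The entropic optimum.** The function $H$ is strictly convex. At a point of $P$ with a zero entry it has slope $-\infty$ toward $\mu^\circ$, so the minimizer in (5) is positive. The Lagrange condition and $\mathbf 1\in W$ give (6).

Write $\pi_\kappa=D^{-1}e^{-\kappa b+Jy}$ and $\Pi=\operatorname{diag}\pi_\kappa$. The implicit function theorem, applied to $J^\top\pi_\kappa=-f$, gives
$$\partial_b\pi_\kappa=-\kappa\big(\Pi-\Pi J(J^\top\Pi J)^{-1}J^\top\Pi\big).$$
The matrix in parentheses is the weighted least-squares residual in (7).

**Two inequalities.** From $\log y\le y-1$ at $y=\sqrt{\pi_j/\mu_j}$, and then Cauchy–Schwarz,
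$$\mathrm{KL}(\mu\|\pi)\ge|\sqrt\mu-\sqrt\pi|^2,\qquad |\mu-\pi|_1\le\mathrm{KL}(\mu\|\pi)+2\sqrt{\mathrm{KL}(\mu\|\pi)}.\tag{14}$$
The second inequality assumes $|\pi|_1=1$.

The bound on $\pi_\kappa$ in the next lemma, and its proof, follow Weed (2018).

**Lemma 2 (Decay away from the walls).** *Let $n>d$. Suppose $b$ has a unique minimizing vertex $\alpha$, and let $\rho(b)$ be the minimum of $b\cdot(\beta-\alpha)$ over the other vertices $\beta$. Then*
$$|\pi_\kappa(b)-\alpha|+\|S(\pi_\kappa(b))\|_{\rm op}\le Ce^{-\kappa\rho(b)/C}.$$

*Proof.* Write $\pi_\kappa=(1-t)\alpha+t\bar\beta$, with $\bar\beta$ in the convex hull of the other vertices. Optimality and the modulus of continuity of $y\log y$ give
$$\kappa t\rho\le H(\alpha)-H(\pi_\kappa)\le Ct\,(1-\log t).$$
Hence $t\le e^{1-\kappa\rho/C}$, which bounds $|\pi_\kappa-\alpha|$.

The rows of $J$ indexed by the support of a vertex are linearly independent. So every $w$ agrees on that support with some $w'\in W$ satisfying $|w'|\le C|w|$. Using this $w'$ in (7) gives $w^\top Sw\le C|w|^2|\pi_\kappa-\alpha|_1$. □

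## B PROOF OF THEOREM 1

Write $\pi=\pi_\kappa(b)$. Give $W$ the inner product $\langle Jv,Jv'\rangle=v^\top Mv'$, with norm $\|\cdot\|$. Define
$$m=\frac1{\kappa h^2},\qquad x_k=\frac{m\,e^{-\kappa g(q_k)}}D,\qquad s_k=\log\frac{x_k}\pi,\qquad u_{k-1}=-\kappa hJv_k.$$
By (6) and $\mathbf 1\in W$, we have $s_k\in W$. Equations (1) and (4) become
$$\mu_k=x_ku_k^+,\qquad s_{k+1}=s_k+u_k,\tag{15}$$
$$m\langle u_k-u_{k-1},w\rangle=(\pi-\mu_k)\cdot w\qquad(w\in W).\tag{16}$$
Put
$$T_k=\tfrac m2\|u_{k-1}\|^2,\qquad E_k=T_k-\pi\cdot s_k,\qquad \delta_k=\|u_k-u_{k-1}\|,\qquad Q_k=\mu_k\cdot u_k=\sum_j\frac{\mu_{k,j}^2}{x_{k,j}}.$$
Taking $w=u_k$ in (16) gives the energy identity
$$E_{k+1}-E_k=-Q_k-\tfrac m2\delta_k^2.\tag{17}$$
The initial energy is $E_0=\frac\kappa2v_0^\top Mv_0+\kappa\,\pi\cdot g(q_0)+H(\pi)+\log(\kappa h^2)\le C\kappa$.

*Step 1: a priori bounds.* Let $\Gamma=\max\{1,\ \max_{k\le K}(E_0+\log|x_k|_1)\}$. Jensen's inequality gives $\pi\cdot s_k\le\log|x_k|_1$. Hence, by (17), for $0\le k\le K$,
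$$T_k+\sum_{l<k}Q_l\le\Gamma,\qquad \|u_{k-1}\|\le h\sqrt{2\kappa\Gamma},\qquad \kappa\Delta\le\max\{\kappa\Delta_0,\ Ch\sqrt{\kappa\Gamma}\}.\tag{18}$$
The last bound uses $u_k=\kappa\,(g(q_k)-g(q_{k+1}))$.

For $y\le\kappa\Delta$ we have $e^y\le1+y^++\frac12e^{\kappa\Delta}(y^+)^2$. Since $x_{k+1}=x_ke^{u_k}$,
$$|x_{k+1}|_1\le|x_k|_1+|\mu_k|_1+\tfrac12e^{\kappa\Delta}Q_k\qquad(k<K).$$
Summing (16) with $w=\mathbf 1$ gives
$$\sum_{l<k}|\mu_l|_1=k-m\langle u_{k-1}-u_{-1},\mathbf 1\rangle\le k+C\sqrt{m\Gamma}.$$
Also $|x_0|_1\le Cme^{\kappa\Delta}$ and $m\le h^{-2}$. Therefore
$$|x_k|_1\le\zeta_k:=k+A\quad(k\le K),\qquad A:=Ch^{-2}\Gamma e^{\kappa\Delta}\ge2.\tag{19}$$
Taking logarithms and using (18) yields $\Gamma\le C\Omega+C\sqrt{\kappa\Gamma}+\log\Gamma$, so $\Gamma\le C\Omega$. This proves the bound on $\Delta$ in (8). It also gives $\log\zeta_k\le C\Omega$.

Next we bound $s_k$. For $w\in W$ we have $\mu^\circ\cdot w=\pi\cdot w$. Applied to the vector in (6), this gives $\mu^\circ\cdot\log\pi\ge-C\kappa$. All entries of $\log\pi$ are nonpositive, so $\log\pi_j\ge-C\kappa$ for every $j$.

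With (19), every entry of $s_k$ is therefore at most $C\Omega$. On the other hand, $\mu^\circ\cdot s_k=\pi\cdot s_k\ge-E_0\ge-C\kappa$. Since $\mu^\circ$ is positive,
$$\|s_k\|\le C\Omega\qquad(k\le K).\tag{20}$$

*Step 2: dissipation controls relative entropy.* Put $t_k=s_k-(\log\zeta_k)\mathbf 1\in W$ and $\Psi_k=-\pi\cdot t_k$. Then $x_k=\zeta_k\pi e^{t_k}$ and $\|t_k\|\le C\Omega$. Jensen's inequality and (19) give $\Psi_k\ge0$.

Write $\mathrm{KL}_k=\mathrm{KL}(\mu_k\|\pi)$. Using $y\ge1+\log y$,
$$\begin{aligned}
\zeta_kQ_k=\sum_j\mu_{k,j}\,\frac{\mu_{k,j}}{\pi_j}e^{-t_{k,j}}
&\ge\sum_j\mu_{k,j}\Big(1+\log\frac{\mu_{k,j}}{\pi_j}-t_{k,j}\Big)\\
&=1+\mathrm{KL}_k+\Psi_k+(\mu_k-\pi)\cdot(2\cdot\mathbf 1-t_k).
\end{aligned}$$
Contacts with zero load contribute zero to both sums. By (16), the last term is at least $-C\Omega m\delta_k$.

Let $\mathcal E_k=E_k+\log\zeta_k=T_k+\Psi_k\ge0$. Multiply (17) by $\zeta_k$ and use $\zeta_k\log(\zeta_{k+1}/\zeta_k)\le1$. With $\zeta_{k-1}=\zeta_k-1$, the result is
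$$\zeta_k\mathcal E_{k+1}-\zeta_{k-1}\mathcal E_k+\mathrm{KL}_k\le T_k+C\Omega m\delta_k-\tfrac m2\zeta_k\delta_k^2.\tag{21}$$

*Step 3: summation.* Since $u_k=s_{k+1}-s_k$, summation by parts gives
$$\sum_{k=0}^{K-1}\|u_k\|^2=\langle u_{K-1},s_K\rangle-\langle u_{-1},s_0\rangle-\sum_{k=0}^{K-1}\langle u_k-u_{k-1},s_k\rangle.$$
By (18) and (20), it follows that
$$\sum_{k<K}T_k\le C\Omega+C\Omega\sqrt{m\Omega}+C\Omega m\sum_{k<K}\delta_k.$$
Sum (21) and insert this estimate. The terms in $\delta_k$ are controlled by
$$C\Omega\delta_k-\tfrac12\zeta_k\delta_k^2\le\frac{C^2\Omega^2}{2\zeta_k},\qquad \sum_{k<K}\frac1{\zeta_k}\le C\Omega.$$
Since $\mathcal E_0\le C\Omega$, we obtain
$$K\mathcal E_K+\sum_{k<K}\mathrm{KL}_k\le C\big(A\Omega+\Omega\sqrt{m\Omega}+m\Omega^3\big)\le C\tau.\tag{22}$$
This proves (i).

*Step 4: convergence of the loads.* From now on $\kappa$ and $h$ are fixed, and constants may depend on them. All estimates are uniform over the bounded data, and $\pi$ is bounded below by Step 1.

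By (8), $\kappa\Delta=O(\sqrt{\log K})$, so $A$ and $\tau$ are $K^{o(1)}$. Then (22) gives $T_K\to0$ and $\Psi_K\to0$. In particular $\delta_k\to0$. By (19),
$$\mathrm{KL}(\pi\,\|\,x_K/\zeta_K)=\Psi_K-1+|x_K|_1/\zeta_K\le\Psi_K.$$
So (14) gives $x_K/K\to\pi$, which is the second limit in (9).

Let $w=ku_k-\mathbf 1\in W$. Then $\mu_k-x_k/k=(x_k/k)\max(w,-\mathbf 1)$, and (16) gives
$$\sum_j\frac{x_{k,j}}k\min(w_j^2,|w_j|)\le\Big(\mu_k-\frac{x_k}k\Big)\cdot w=\Big(\pi-\frac{x_k}k\Big)\cdot w-m\langle u_k-u_{k-1},w\rangle\le o(1)\,|w|_\infty.$$
Hence $ku_k\to\mathbf 1$ and $\mu_k\to\pi$. Moreover there is a uniform $k_0$ such that $u_k>0$ for all $k\ge k_0$.

*Step 5: convergence of the derivatives.* By Lemma 1 and Rademacher's theorem, all iterates are differentiable in $b$ outside a null set. Their derivatives at any fixed time are uniformly bounded. Let a dot denote the derivative along a unit vector. Then $\dot s_k,\dot u_k\in W$ and $\dot s_{k+1}=\dot s_k+\dot u_k$. For $k\ge k_0$,
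$$\dot\mu_k=\mu_k(\dot s_k+\dot\pi/\pi)+x_k\dot u_k.\tag{23}$$
Differentiating (16) gives, for $w\in W$,
$$(x_k\dot u_k)\cdot w+m\langle\dot u_k,w\rangle=-(\mu_k\dot s_k)\cdot w+\big((\mathbf 1-\mu_k/\pi)\dot\pi\big)\cdot w+m\langle\dot u_{k-1},w\rangle.$$
The bilinear form on the left, divided by $k$, converges to the positive definite form $(w',w)\mapsto(\pi w')\cdot w$. So does the form $(w',w)\mapsto(\mu_kw')\cdot w$. Therefore
$$\|k\dot u_k+\dot s_k\|\le o(1)\,(1+\|\dot s_k\|)+C\|\dot u_{k-1}\|.\tag{24}$$
This yields the two recursions
$$\|\dot s_{k+1}\|\le\Big(1-\frac{1-o(1)}k\Big)\|\dot s_k\|+\frac Ck\|\dot u_{k-1}\|+\frac{o(1)}k,\qquad \|\dot u_k\|\le\frac Ck\big(1+\|\dot s_k\|+\|\dot u_{k-1}\|\big).$$
For $r_k=\|\dot s_k\|+k^{-1/2}\|\dot u_{k-1}\|$ and large $k$, they imply
$$r_{k+1}\le\Big(1-\frac1{2k}\Big)r_k+\frac{o(1)}k.$$
Since $\sum1/k$ diverges, $r_k\to0$. The second recursion then gives $\dot u_k\to0$, and (24) gives $k\dot u_k\to0$. By (23), $\dot\mu_k\to\dot\pi$. □

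## C PROOF OF THEOREM 2

The return is locally Lipschitz in $b$. Integration by parts and the proof of Proposition 1 give
$$\mathbb E[\nabla_\theta L_{\kappa,K}]-B=-\int\big(L_{\kappa,K}-\ell(\pi_\infty)\big)\nabla p_\theta\,db.$$
By (8), (14) and Cauchy–Schwarz,
$$|L_{\kappa,K}-\ell(\pi_\kappa)|\le C\big(\tau/K+\sqrt{\tau/K}\big).$$
If $n=d$, then $\pi_\kappa=\pi_\infty$. Otherwise Lemma 2 bounds $|\pi_\kappa-\pi_\infty|$ almost everywhere by
$$C\sum_{\alpha\ne\beta}e^{-\kappa|b\cdot(\beta-\alpha)|/C},$$
where the sum is over pairs of vertices. Its integral over $\{|b|\le R\}$ is at most $C/\kappa$. This proves (10).

In regime (a), (8) gives
$$\log\tau\le2\log(1/h)+3\log\Omega+C\kappa+C\sqrt{\kappa\Omega}.$$
This is at most $\frac12\log K$ when $\log K\ge C_h\kappa$ and $C_h$ is large enough. In regime (b), $\Omega\le C\kappa$ and $\kappa\Delta\le C$, so $\tau\le C\kappa^5$. In both cases the right side of (10) is $O(1/\kappa)$. □

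## D PROOF OF PROPOSITION 2

If $n=d$, all terms in (11) vanish, so assume $n>d$.

*Step 1: partition by edges.* Almost every $b$ assigns distinct values to the vertices. The second-best vertex has a strictly better neighbour, which must be the best vertex. Thus, up to a null set, $\mathbb R^n$ is the disjoint union of the open sets $U_e$ on which both endpoints of $e$ are strictly better than every other vertex.

Fix an edge, drop its index from $\alpha,\nu,\Lambda,\eta$, and substitute
$$b=b'+\frac{t\,\nu}{\kappa|\nu|^2},\qquad b'\in\nu^\perp,\qquad db=\frac{dt\,d\mathcal H^{n-1}(b')}{\kappa|\nu|}.$$
On $U_e$ we have $\kappa\rho(b)=|t|$. No three vertices are collinear, so the $b'$ at which a third vertex ties with $e$ form a null subset of $\nu^\perp$. For all other $b'$ and fixed $t$, the indicator of $b\in U_e$ converges to that of $b'\in\Sigma_e$.

*Step 2: the effective gate.* Let $b'\in\Sigma_e$. The point $\pi_\kappa(b)$ minimizes
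$$\kappa\,b'\cdot(\mu-\alpha)+t\,\frac{\nu\cdot(\mu-\alpha)}{|\nu|^2}+H(\mu)$$
over $P$. The first term is nonnegative and vanishes exactly on $e$. The other terms are continuous and independent of $\kappa$. Hence every limit point has the form $\alpha+a\nu$, with $a$ minimizing $ta+\eta(a)$.

At each end of the edge, some coordinate with $\nu_j\ne0$ vanishes. So $\eta'$ is an increasing bijection from $(0,1)$ to $\mathbb R$, with logarithmic singularities at the ends. It follows that
$$\pi_\kappa(b)\to\mu:=\alpha+a(t)\nu,\qquad \eta'(a(t))=-t.$$

*Step 3: its Jacobian.* The map $\mu\mapsto w^\top S(\mu)w$ is an infimum of linear functions, so it is upper semicontinuous on the closed orthant. It is also monotone and homogeneous. Any nonnegative sequence converging to $\mu$ eventually dominates $(1-\epsilon)\mu$, so the map is lower semicontinuous too.

Because $\mu$ is interior to an edge, the vectors supported in $\operatorname{supp}\mu$ and orthogonal to $W$ are the multiples of $\nu$. The restriction of $W$ to these coordinates is therefore the hyperplane orthogonal to $\nu$. Computing the weighted distance to that hyperplane in (7) gives
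$$S(\pi_\kappa(b))\to S(\mu)=\frac{\nu\nu^\top}{\sum_{j\in\operatorname{supp}\mu}\nu_j^2/\mu_j}=\frac{\nu\nu^\top}{\eta''(a(t))}.$$

*Step 4: dominated convergence.* We have
$$\kappa\big(\mathbb E[Z_\kappa]-B\big)=-\kappa\int\big(\ell(\pi_\kappa)-\ell(\pi_\infty)\big)\nabla p_\theta\,db,\qquad \frac{\mathbb E|Z_\kappa|^2}\kappa=\kappa\int|S\nabla\ell|^2p_\theta\,db.$$
On $U_e$, Lemma 2 bounds both integrands by $Ce^{-|t|/C}$, and $b'$ ranges over a bounded set. The contributions of $U_e$ therefore converge, respectively, to
$$-\frac1{|\nu|}\int_{\mathbb R}\big[\Lambda(a(t))-\Lambda(1_{\{t<0\}})\big]dt\int_{\Sigma_e}\nabla p_\theta\,d\mathcal H^{n-1}$$
and
$$|\nu|\int_{\mathbb R}\frac{\Lambda'(a(t))^2}{\eta''(a(t))^2}\,dt\int_{\Sigma_e}p_\theta\,d\mathcal H^{n-1}.$$
Integrate the first $t$-integral by parts on each half-line and substitute $t=-\eta'(a)$. It becomes $-\int_0^1\Lambda'\eta'\,da$. The same substitution turns the second into $\int_0^1(\Lambda')^2/\eta''\,da$. This proves (11) and (12).

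*Step 5: the uniform bound.* We use a trace argument familiar from online learning (Abernethy et al., 2014). Since $0\preceq S\preceq I$, we have $|S\nabla\ell|^2\le|\nabla\ell|^2\operatorname{tr}S$. By (7),
$$\kappa\,\mathbb E\operatorname{tr}S=-\int p_\theta\operatorname{div}\pi_\kappa\,db=\int\pi_\kappa\cdot\nabla p_\theta\,db\le\int\max_j|\partial_jp|\,d\xi,$$
because $\pi_\kappa$ is a probability vector. This proves (13). □

## E PROOF OF PROPOSITION 3

The wall $\{\omega=0\}$ contains $\theta$, the readout jumps by $\frac12$ across it, and $p(0)>0$. Hence $B\ne0$.

We use the notation of Appendix B, with $h$ fixed and all estimates uniform in $\xi$ and $k<K$. For the table,
$$W=\{w:\ w_1+w_3=w_2+w_4\},\qquad \pi\cdot w=\langle\mathbf 1,w\rangle=\tfrac14\mathbf 1\cdot w\quad(w\in W).$$

*Step 1: landing.* The initial gaps lie in $[3\varepsilon/4,13\varepsilon/4]$, and the first exceeds the second and fourth by at least $\varepsilon/2$. By (18) with horizon one, $|u_0|\le C\kappa$. Thus $\mu_0=O(e^{-3\kappa\varepsilon/4})$, and (1) gives $u_0=\kappa\Delta_*\mathbf 1+o(1)$.

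Put $X=e^{\kappa(\varrho\Delta_*+\varepsilon/2)}$. Since $\Delta_*-13\varepsilon/4=\varrho\Delta_*+3\varepsilon/4$, for large $\kappa$ we have
$$\min_jx_{1,j}\ge2X,\qquad \frac{x_{1,1}}{x_{1,2}}+\frac{x_{1,1}}{x_{1,4}}=o(1),\qquad \frac KX=o(1).$$

*Step 2: the depths stay frozen.* Let $c_*=1+\Delta_*/h^2$. We prove by induction that $|u_k|_\infty\le80c_*^2/X$ for $1\le k<K$.

If the bound holds at all earlier positive times, then $x_k=x_1(1+o(1))$, so every entry of $x_k$ is at least $X$. Equation (16) reads
$$m\langle u_k,w\rangle+\mu_k\cdot w=\chi_k\cdot w\qquad(w\in W),\tag{25}$$
where $\chi_1=\frac14c_*\mathbf 1+o(1)$ and $\chi_k=\frac14\mathbf 1+o(1)$ for $k\ge2$. For large $\kappa$ all entries of $\chi_k$ lie in $[\frac15,c_*]$.

Take $w=u_k$ and put $U^\pm=\max_j(\pm u_{k,j})^+$. Then
$$X(U^+)^2\le4c_*U^+-\tfrac15U^-.$$
So $U^+\le4c_*/X$ and $U^-\le20c_*U^+$, which closes the induction. In particular $\Delta\to\Delta_*$.

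*Step 3: the first leg stays unloaded.* In (25), the choice $w=\mathbf 1$ gives $|\mu_k|_1\le C$. The choice $w=(1,0,-1,0)$ gives $\mu_{k,1}-\mu_{k,3}=o(1)$.

If $u_{k,3}\le0$, then $\mu_{k,3}=0$ and so $\mu_{k,1}=o(1)$. Otherwise $u_{k,1}\le u_{k,2}^++u_{k,4}^+$, and
$$\mu_{k,1}\le|\mu_k|_1\Big(\frac{x_{k,1}}{x_{k,2}}+\frac{x_{k,1}}{x_{k,4}}\Big)=o(1).$$
Thus $L_{\kappa,K}\to0$ uniformly, and $\mathbb E[\nabla_\theta L_{\kappa,K}]=-\int L_{\kappa,K}\nabla p_\theta\,db\to0$.

Finally, suppose (10) held with $e^{\varrho'\kappa\Delta}$ in the definition of $\tau$, as it would if (8) did. Choose $\varrho\in(\max(\varrho',0),1)$ and $K=\lfloor e^{\varrho\kappa\Delta_*}\rfloor$. Then $\tau/K\to0$, so the expected gradient would converge to $B\ne0$. This contradicts the limit just proved. □
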